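# Optimal Dimension-Free Rates for Exact Federated Unlearning with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a federated model can be when deletions must be exact and should rarely trigger retraining. Consider $M$ clients with $N$ samples each, and let $\rho_S$ and $\rho_C$ bound the retraining probability after deleting a sample and a client, respectively. For smooth non-convex losses, the FATS algorithm of Tao et al. (2024) guarantees squared gradient norm $O((\rho_SMN)^{-1/2})$. We improve the sample-level term to $O((\rho_SMN)^{-2/3})$, without increasing the order of the client participation or of the number of rounds needed for a given accuracy. Our main result is a matching dimension-free lower bound for all learners, including those that read the entire dataset and have unlimited computation and communication. Under a fixed positive bound on client heterogeneity, the optimal squared gradient norm is
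$$\Theta\big((\rho_SMN)^{-2/3}+(\rho_CM)^{-2/3}\big),$$
with no logarithmic gap, for retraining probabilities up to a small constant.

## 1 Introduction

Federated learning (FL) trains a shared model on data held by many clients. A client may later withdraw one sample or all of its data. Exact unlearning requires the system to reach the distribution it would have had if those data had never been used. Retraining always achieves this, so the question is how often retraining can be avoided.

Tao et al. [1] approached this question through total variation (TV) stability. Their algorithm FATS subsamples clients and data, and retrains only if the deleted item was used. The leading term of their bound on the squared gradient norm is $3G\sqrt{L\Delta/(\rho_SMN)}$. Here $L$ is the smoothness, $G^2$ the local variance and $\Delta$ the initial optimality gap. Finding the best possible trade-off raises two difficulties.

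(I) Samples and clients have separate budgets. Recursive variance reduction saves samples, but it accumulates client-sampling error, which larger local batches cannot remove.

(II) A stable learner need not subsample. It may read all the data and randomize its output. Lower bounds on the number of gradient queries or samples therefore do not constrain it.

**Our Contributions.**

(I) We give a learner, NATS, with exact sample-level and client-level unlearning. To reach squared gradient norm $\varepsilon^2$, it needs $\rho_SMN=O(\varepsilon^{-3})$ in place of $O(\varepsilon^{-4})$. It also allows an additive heterogeneity parameter $\zeta$, which is zero in [1].

(II) We prove matching lower bounds for arbitrary learners. To do so, we construct a smooth loss whose approximate stationary points, when found by any learner, can be traced to $\Omega(\varepsilon^{-3})$ training records.

(III) The lower bounds also apply to the expected *distance* by which a deletion moves the model. Replacing rare retraining by frequent small corrections does not avoid them.

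The table shows the budgets at accuracy $\varepsilon^2$, with the other problem constants fixed.

| | Sample budget $\rho_SMN$ | Client budget $\rho_CM$ |
|---|---|---|
| FATS [1], $\zeta=0$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-2})$ |
| NATS, $\zeta=0$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-2})$ |
| Any learner, $\zeta=0$ | $\Omega(\min\{\varepsilon^{-3},N\})$ | not determined |
| NATS, $\zeta>0$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-3})$ |
| Any learner, $\zeta>0$ | $\Omega(\min\{\varepsilon^{-3},MN\})$ | $\Omega(\min\{\varepsilon^{-3},M\})$ |

## 2 Related Work

**Machine unlearning.** Ullah et al. [2] introduced exact unlearning through TV stability and couplings. Our deletion procedures use their subsampling coupling. For convex excess risk on $n$ samples, they proved a lower bound of order $1/(\rho n)$, and one of order $1/\sqrt{\rho n}$ under a bounded-density assumption on the output. Ullah and Arora [3] improved the convex upper bounds through prefix sums and variance reduction. Approximate unlearning is studied for non-convex losses in [5] and for strongly convex losses in [6].

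**Federated unlearning.** The closest work is [1]. Yin et al. [4] extend its approach to zeroth-order optimization. We know of no earlier matching bounds for non-convex stationarity over all TV-stable learners.

**Variance reduction.** The $\varepsilon^{-3}$ stochastic gradient complexity is due to Fang et al. [7]. Arjevani et al. [11] proved it optimal in the oracle model. Our estimator adapts nested [8] and tree-based [9, 10] variance reduction. We use separate schedules for clients and samples, together with random anchor points.

**Fingerprinting.** Our tracing argument builds on fingerprinting codes [12, 13] and their interactive versions [14, 15, 17], which exclude a record once its score becomes suspicious. The Beta-prior identity is from Steinke and Ullman [16]. Randomly shifted thresholds were used for unlearning in [18]. The main new step is to encode the interaction in one fixed smooth loss, while excluding stationary points that a stable learner with full data access could exploit.

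## 3 Preliminaries

### 3.1 Federated Learning

Client $k\in[M]$ holds a dataset $\mathcal D_k$, initially of size $N$. Repeated values count as distinct samples. For $\theta\in\mathbb R^d$, let
$$F_k(\theta)=\frac1{|\mathcal D_k|}\sum_{X\in\mathcal D_k}f(\theta;X),\qquad F(\theta)=\frac1M\sum_{k=1}^MF_k(\theta).$$
An output $\hat\theta$ is *$\varepsilon$-accurate* if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$.

### 3.2 Federated Unlearning

A learner returns a model and an internal state. As in [1], unlearning is *exact* if the updated pair has the distribution obtained by training on the remaining data. Requests are chosen independently of the learner's randomness. We consider deletions that retain at least half of the clients and at least half of each retained client's samples.

### 3.3 Federated Unlearning via TV-Stability

**Definition 1.** A learner is *$\rho_S$-sample-stable* if, within this range of datasets, deleting one sample changes the distribution of its model by at most $\rho_S$ in TV distance. It is *$\rho_C$-client-stable* if the same holds with $\rho_C$ for deleting one client.

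If an exact unlearning procedure changes the model with probability at most $\rho$, its learner is $\rho$-stable, by the coupling inequality. Lower bounds on stability thus apply to every exact scheme.

We also use the truncated Wasserstein metric
$$\operatorname{dist}_\ell(\mu,\mu')=\inf_{\text{couplings}}\mathbb E\min\{1,\|\theta-\theta'\|/\ell\}\le\operatorname{TV}(\mu,\mu').$$

## 4 Our Algorithms

### 4.1 TV-Stable FL Algorithm: NATS

NATS (Nested Anchors with TV-Stability) takes an initial point $\theta_1$, a horizon $T$, a step size $\eta$ and parameters $1\le Z\le V$. Put $P=\lceil\log_4V\rceil$ and $P'=\lceil\log_4Z\rceil$. For levels $0\le\ell\le P$, set
$$K_\ell=\left\lceil100\cdot4^{\min\{\ell,P'\}}2^{|\ell-P'|/2}\right\rceil,\qquad S_\ell=\left\lceil100\cdot4^\ell2^{(P-\ell)/2}\right\rceil .$$
Level $\ell$ is *refreshed* in each round $t\in[T]$ divisible by $2^\ell$. It keeps an anchor $y^\ell$ and a vector $d^\ell$ between refreshes. Round $t$ has three steps.

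**STEP 1.** For each refreshed level $\ell$, the server chooses $y^\ell$ uniformly from $\theta_{t-2^\ell+1},\dots,\theta_t$.

**STEP 2.** For each refreshed level, let $(K,S)=(K_\ell,S_\ell)$. At its first refresh, $t=2^\ell$, use $(K,S)=(\lceil100(P+1)Z\rceil,\lceil100V\rceil)$ instead. The server draws $K$ clients. For each draw, that client draws $b=\lceil S/K\rceil$ local samples. All draws are uniform, independent and with replacement. Set $d^\ell$ to the average over these samples of
$$\nabla f(y^\ell;X)-\nabla f(y^{\ell+1};X).$$
The second term is omitted if $\ell=P$ or $t=2^\ell$.

**STEP 3.** The server sets $g_t=\sum_{\ell\le P:\,2^\ell\le t}d^\ell$ and $\theta_{t+1}=\theta_t-\eta g_t$.

The output is a uniformly chosen iterate among $\theta_1,\dots,\theta_T$. All random choices can be made in advance. We call them the *plan* and store them as the internal state.

### 4.2 Unlearning Algorithms for NATS

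To delete a sample, replace each of its occurrences in the plan by an independent uniform draw from that client's remaining samples.

To delete a client, replace each draw of that client by an independent uniform remaining client, together with a fresh local batch.

In either case, rerun training with the updated plan only if the plan has changed.

## 5 Main Results

### 5.1 Unlearning Guarantees

Let $m_C$ and $m_S$ be the total numbers of client and sample draws. Neither depends on the data.

**Lemma 1.** We have $m_C=O(T\sqrt Z+Z\log^2(2V))$ and $m_S=O(T\sqrt V+V\log^2(2V))$.

**Theorem 1.** Both unlearning procedures are exact along any sequence of requests. Each sample deletion causes retraining with probability at most $4m_S/(MN)$, and each client deletion with probability at most $2m_C/M$.

The proofs are in Appendix A.

### 5.2 Convergence Analysis

**Assumption 1 (Smoothness).** Each $f(\cdot;X)$ is $L$-smooth, and $F(\theta_1)-\inf F\le\Delta$.

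**Assumption 2 (Local variance).** For all $k$ and $\theta$, we have $\mathbb E_{X\sim\mathcal D_k}\|\nabla f(\theta;X)-\nabla F_k(\theta)\|^2\le G^2$.

**Assumption 3 (Heterogeneity).** For some $\lambda\ge1$, $\zeta\ge0$ and all $\theta$,
$$\frac1M\sum_k\|\nabla F_k(\theta)\|^2\le\lambda\|\nabla F(\theta)\|^2+\zeta^2.$$

Tao et al. impose the case $\zeta=0$ along the local iterates of FATS. Assumption 3 is its usual algorithm-independent form.

**Theorem 2.** Under Assumptions 1–3, NATS is $\varepsilon$-accurate with
$$\eta=\frac1{2L},\qquad T=\left\lceil\frac{8L\Delta}{\varepsilon^2}\right\rceil,\qquad Z=\lambda+\frac{\zeta^2}{\varepsilon^2},\qquad V=Z+\frac{G^2}{\varepsilon^2}.$$

**Corollary 1.** Fix $L,G,\Delta,\lambda,\zeta$, and let $m=\min\{\rho_SMN,\rho_CM\}$ be sufficiently large. NATS supports exact unlearning with retraining probabilities at most $\rho_S$ and $\rho_C$, and
$$\mathbb E\|\nabla F(\hat\theta)\|^2=O\!\left(\Big(\frac{GL\Delta}{\rho_SMN}\Big)^{2/3}+\Big(\frac{\zeta L\Delta}{m}\Big)^{2/3}+\frac{\sqrt\lambda\,L\Delta}{m}\right).$$

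The proofs are in Appendix B. By exactness, the same bounds hold after unlearning whenever the remaining data satisfy the assumptions.

**Remark 1.** To certify accuracy $\varepsilon^2$, Theorem 2 of [1] needs $\rho_SMN\ge9G^2L\Delta/\varepsilon^4$. Its condition on the number of local steps then forces at least $6\sqrt\lambda L\Delta/\varepsilon^2$ rounds. Each round uses a client, so $\rho_CM$ is at least this large too. For $\zeta=0$ and small $\varepsilon$, NATS has the same order of client budget and uses $O(L\Delta/\varepsilon^2)$ rounds. Its sample budget is smaller by a factor of order $G/\varepsilon$.

### 5.3 Lower Bounds

Call a learner *uniformly $\varepsilon$-accurate* for a loss if it is $\varepsilon$-accurate on every $M\times N$ dataset satisfying Assumptions 1–3 with $\theta_1=0$. We place no restriction on its access to the data or on its resources.

**Theorem 3.** There is an absolute constant $c>0$ for which the following statements hold for every $\lambda\ge1$.

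(a) Let $G>0$, $\varepsilon\le c\min\{G,L\Delta/G\}$ and $N\ge1/c$. In some finite dimension there is an $L$-smooth, $G$-Lipschitz loss for which every uniformly $\varepsilon$-accurate, $\rho_S$-sample-stable learner satisfies
$$\rho_S\ge c\min\left\{\frac{G\min\{L\Delta,G^2\}}{\varepsilon^3MN},\ \frac1M\right\}.$$
If $\zeta\ge G$, the term $1/M$ can be replaced by $1$.

(b) Let $\zeta>0$, $\varepsilon\le c\min\{\zeta,L\Delta/\zeta\}$ and $M\ge1/c$. In some finite dimension there is an $L$-smooth, $\zeta$-Lipschitz loss for which every uniformly $\varepsilon$-accurate, $\rho_C$-client-stable learner satisfies
$$\rho_C\ge c\min\left\{\frac{\zeta\min\{L\Delta,\zeta^2\}}{\varepsilon^3M},\ 1\right\}.$$

Both statements remain true if TV distance is replaced by $\operatorname{dist}_{G/L}$ in (a) and by $\operatorname{dist}_{\zeta/L}$ in (b).

The proof is in Appendix C. Combining Corollary 1 with Theorem 3, and using $\min\{G,\zeta\}$ in place of $G$ in (a), gives the optimal rate.

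**Corollary 2.** Fix $L,G,\Delta,\zeta>0$ and $\lambda\ge1$. Let $M,N\ge1/c$ and $\rho_S,\rho_C<c$, with $\rho_SMN$ and $\rho_CM$ sufficiently large. Among exact unlearning schemes with these retraining probabilities, the best dimension-free guarantee on $\mathbb E\|\nabla F(\hat\theta)\|^2$ is
$$\Theta\big((\rho_SMN)^{-2/3}+(\rho_CM)^{-2/3}\big).$$

**Remark 2.** (I) The term $1/M$ in (a) cannot be removed in general. If $\lambda=1$ and $\zeta=0$, gradient descent on one random client attains any accuracy with $\rho_S=O(1/M)$.

(II) The sample-level dependence on $G,L,\Delta$ also matches when $L\Delta=O(G^2)$, $\zeta=O(G)$ and $\lambda=O(1)$. We do not determine that dependence when $L\Delta\gg G^2$, nor whether the term $\sqrt\lambda L\Delta/m$ is optimal.

(III) The hard instances have dimension exponential in a polynomial of $1/\varepsilon$. Better bounds that depend on the dimension are not excluded.

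### 5.4 Unlearning Time and Space Overheads

Retraining uses at most $2m_S$ gradients. By Theorem 1, $w$ sample deletions cost $O(wm_S^2/(MN))$ gradients in expectation. With fixed problem constants, this is $O(w\varepsilon^{-6}/(MN))$. The corresponding bound for FATS is $O(w\varepsilon^{-8}/(MN))$.

The plan contains $O(m_S)$ indices. Since the anchor indices are known in advance, the server needs to hold only $O(\log(2V))$ vectors at a time.

## 6 Conclusions

We improved the sample-level stability cost of exact federated unlearning from exponent $1/2$ to exponent $2/3$, and proved a matching lower bound for arbitrary learners. Under additive heterogeneity, the same exponent is optimal for client deletion. The optimal client budget under purely multiplicative heterogeneity remains open.

## A Omitted Proofs for Unlearning Analysis

### A.1 Proof of Lemma 1

Level $\ell$ is refreshed at most $T/2^\ell$ times. Summing geometric series gives
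$$\sum_\ell K_\ell/2^\ell=O(2^{P'})=O(\sqrt Z),\qquad\sum_\ell S_\ell/2^\ell=O(2^P)=O(\sqrt V).$$
The first refreshes add $O((P+1)^2Z)$ to the sum of the $K$'s and $O((P+1)V)$ to the sum of the $S$'s. Each refresh draws $Kb\le K+S$ samples. ∎

### A.2 Proof of Theorem 1

Take a uniform element of a finite set. If it equals a specified element, replace it by a uniform draw from the others. The result is uniform on the others.

Applying this independently to each draw shows that the updated plan has exactly the distribution of a fresh plan for the remaining data. The model is a deterministic function of the plan, so exactness follows, and extends to a sequence of requests by induction.

Each sample draw hits a given sample with probability at most $4/(MN)$. Each client draw hits a given client with probability at most $2/M$. A union bound finishes the proof. ∎

## B Omitted Proofs for Convergence Analysis

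### B.1 Proof of Theorem 2

Let $H(\theta)=\frac1M\sum_k\|\nabla F_k(\theta)-\nabla F(\theta)\|^2$. With sums over $t\in[T]$, define
$$\Phi=\sum\mathbb E\|\nabla F(\theta_t)\|^2,\quad\Gamma=\sum\mathbb E\|g_t\|^2,\quad\mathcal H=\sum\mathbb EH(\theta_t),\quad\mathcal R=\sum\mathbb E\|g_t-\nabla F(\theta_t)\|^2.$$
Assumption 3 gives $\mathcal H/Z\le\Phi+T\varepsilon^2$.

Whenever $y^{\ell+1}$ changes, level $\ell$ is refreshed. The conditional means of the current $d^\ell$ therefore telescope to $\nabla F(\theta_t)$. Their errors, ordered by creation, are martingale differences, and each is used for at most $2^\ell$ rounds. Thus $\mathcal R$ is at most the sum, over all refreshes, of $2^\ell$ times the expected conditional variance.

If the second gradient is omitted, this variance is at most $H(y^\ell)/K+G^2/S$. Otherwise it is at most
$$\frac{L^2\|y^\ell-y^{\ell+1}\|^2}{S_\ell}+\frac{\min\{L^2\|y^\ell-y^{\ell+1}\|^2,\ 2H(y^\ell)+2H(y^{\ell+1})\}}{K_\ell}.$$

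Fix a level and sum over its refreshes at which the relevant anchors exist. Anchors are uniform in disjoint windows, and each $y^{\ell+1}$ serves at most two refreshes of level $\ell$. Hence
$$\sum2^\ell\mathbb EH(y^\ell)\le\mathcal H,\qquad\sum2^\ell\mathbb EH(y^{\ell+1})\le\mathcal H.$$
Both anchors lie among the last $3\cdot2^\ell$ iterates, and each step belongs to at most three of these windows. By Cauchy–Schwarz and $\eta L=1/2$,
$$\sum2^\ell L^2\mathbb E\|y^\ell-y^{\ell+1}\|^2\le\tfrac94\,4^\ell\,\Gamma.$$

The first refreshes of all levels contribute at most $\mathcal H/(100Z)+2T\varepsilon^2/100$. For later refreshes, use the first term of the minimum when $\ell<P'$ and the second otherwise. We obtain
$$\begin{aligned}\mathcal R&\le\frac94\Gamma\Big(\sum_{\ell<P}\frac{4^\ell}{S_\ell}+\sum_{\ell<P'}\frac{4^\ell}{K_\ell}\Big)+4\mathcal H\sum_{\ell\ge P'}\frac1{K_\ell}+\frac{\mathcal H}{100Z}+\frac{3T\varepsilon^2}{100}\\&\le0.11\,\Gamma+0.15\,\Phi+0.18\,T\varepsilon^2.\end{aligned}$$

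Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac\eta2\Big(\|\nabla F(\theta_t)\|^2+\tfrac12\|g_t\|^2-\|g_t-\nabla F(\theta_t)\|^2\Big).$$
Summing yields $\Phi+\Gamma/2\le4L\Delta+\mathcal R$. Therefore $0.85\,\Phi\le0.68\,T\varepsilon^2$, and $\Phi/T\le\varepsilon^2$. ∎

### B.2 Proof of Corollary 1

Take $\varepsilon^2$ to be a large constant times the claimed expression. As $m$ grows, $\varepsilon\to0$ and $\sqrt V\log^2(2V)/T\to0$. Lemma 1 then gives
$$m_C=O\big(L\Delta(\sqrt\lambda\,\varepsilon^{-2}+\zeta\varepsilon^{-3})\big),\qquad m_S=O\big(L\Delta(\sqrt\lambda\,\varepsilon^{-2}+(\zeta+G)\varepsilon^{-3})\big).$$
These are at most $\rho_CM/2$ and $\rho_SMN/4$. Apply Theorems 1 and 2. ∎

## C Omitted Proofs for the Lower Bounds

Symbols introduced in this appendix are local to it. We first build a tree of interactions in which sustained progress exposes many records. We then build a loss whose stationary points encode distributions on nodes with no improving continuation.

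### C.1 Proof of Theorem 3

**Notations.** Let $R_0\le R\le\kappa$ be integers, where $R_0$ is a sufficiently large absolute constant. Let $D=2^J$ be the least power of two with $D\ge\kappa^{10}$, and put
$$n=\kappa^2R,\qquad I=D^2,\qquad W=10R,\qquad\delta=10^{-6}.$$
On $\mathbb R^D$, write $\langle u,v\rangle_D=\langle u,v\rangle/D$, $|v|_1=\|v\|_1/D$ and $|v|_2=\|v\|/\sqrt D$. A bar denotes an average over $i\in[n]$.

**The tree.** The tree $\mathcal T$ has root $\varnothing$ and depth $R$. Each node carries a stack, which is empty at the root. An internal node $h$ has $I$ *slots* $q=(h,o)$, $o\in[I]$, and two kinds of children.

- An *advance* child pushes a tuple $(q,\sigma,\alpha,\tau)$ onto the stack. There is one for each slot $q$ of $h$, each $\sigma\in\{\pm1\}^D$, each $\alpha\in\{1/4,2\}$, and each $\tau\in\{3+j/(1000R):j\in[W]\}$.
- If the stack is nonempty, one *retreat* child pops its last tuple.

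For large $R_0$, we have $|\mathcal T|\le e^{DR}$.

For a node $h$, write its stack as $(q_r,\sigma_r,\alpha_r,\tau_r)_{r\le t}$, and let $k$ count the retreats on its path. Its depth is $t+2k$. Let $h_r$ be the node created by pushing the $r$-th tuple, with $h_0=\varnothing$.

**The records.** Independently for each slot $q$ and coordinate $j\in[D]$, draw
$$p_{q,j}\sim\operatorname{Beta}\Big(\frac{\kappa^2-1}2,\frac{\kappa^2-1}2\Big),\qquad s_{q,j}=\kappa(2p_{q,j}-1).$$
Given $s$, draw independent variables $\xi_{i,q,j}\in\{\pm\kappa\}$ with means $s_{q,j}$, for $i\in[n]$. For a node $h$, define
$$Y_i(h)=\sum_{r\le t}\big(\langle\sigma_r,\xi_{i,q_r}\rangle_D-\alpha_r\big),\qquad Y_*(h)=\sum_{r\le t}\big(\langle\sigma_r,s_{q_r}\rangle_D-\alpha_r\big),$$
and $e_{i,r}=\langle\sigma_r,\xi_{i,q_r}-s_{q_r}\rangle_D$. We use two indicators.

- Record $i$ is *active*, written $A_i(h)=1$, if $|Y_i(h_r)|\le\tau_r$ for all $1\le r\le t$.
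- It is *borderline*, written $\beta_i(h)=1$, if for some $1\le r\le t$ we have $A_i(h_{r-1})=1$ and $\big||Y_i(h_r)|-\tau_r\big|\le2/n$.

The $i$-th record is $X_i=(v_{i,q})_q$, where $v_{i,(h,o)}=A_i(h)\,\xi_{i,(h,o)}$. By induction on depth, $X_i$ determines $A_i$ and $\beta_i$. It therefore determines the score
$$\varphi_i(h)=2R+\sum_{r=1}^t\big(A_i(h_r)-\tfrac12\big)-\frac k4-R\beta_i(h)\ \in[0,3R].$$

A node $h$ *implicates* $i$ if $|Y_i(h_r)-Y_*(h_r)|>1/n$ for some $r\le t$. It is *revealing* if it implicates at least $10^{-5}n$ records. It is *deep* if $\bar A(h_r)\ge0.99$ for some $r$ with $R/6\le r\le t$. A child $h'$ of $h$ is *improving* if $\bar\varphi(h')\ge\bar\varphi(h)+1/8$.

A sign vector $\sigma$ is *accurate* for $q$ if $\langle\sigma,\bar v_q\rangle_D\ge|\bar v_q|_1-0.01$. A slot $q=(h,o)$ is *good* if
$$0.57\le|s_q|_1\le1.01,\qquad|\bar v_q-\bar A(h)s_q|_1\le0.01,\qquad\max_\sigma\sum_i\langle\sigma,\xi_{i,q}-s_q\rangle_D^2\le16\kappa^2.$$

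We need four claims.

**Claim 1.** With probability at least $0.99$, the following event $\mathcal E$ holds. Every node satisfies $\sum_{i,r}e_{i,r}^2\le16n$. At every internal node $h$, at least $99\%$ of the slots are good and $I^{-1}\sum_o|\bar v_{(h,o)}|_2^2\le4$.

**Claim 2.** A node generated from the records other than $X_i$, using independent randomness, implicates $i$ with probability at most $1/\kappa$. For a node generated from all the records, the probability that $\mathcal E$ holds and the node is deep but not revealing is at most $4/\kappa$.

**Claim 3.** Suppose $h$ is not revealing and $\bar\varphi(h)\ge\bar\varphi(\varnothing)-1/8$. If $h$ is a leaf, it is deep. If $h$ is internal, then either its retreat child is improving, or every good slot $q$ and accurate $\sigma$ give at least $W/2$ improving children $(q,\sigma,\alpha,\tau)$.

**Claim 4.** There are a loss $f_0(\theta;X)$ and a $2$-Lipschitz map $\theta\mapsto a(\theta)$ into the nonnegative unit ball of $\mathbb R^{\mathcal T}$, depending only on $\kappa$ and $R$, with the following properties for an absolute constant $C$. Each $f_0(\cdot;X)$ is $C\kappa$-Lipschitz and $C\kappa$-smooth. On $\mathcal E$, the average $F_0=\frac1n\sum_if_0(\cdot;X_i)$ satisfies $F_0(0)-\inf F_0\le CR$ and
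$$\|\nabla F_0(\theta)\|\le\delta/3\quad\Longrightarrow\quad\sum_{h\text{ revealing or deep}}a_h(\theta)^2\ge\frac12.$$

**Scaling.** We first prove the first assertion of (a). Put $\ell=G/L$ and $\nu=12\varepsilon/\delta$, and choose
$$\kappa=\left\lfloor\frac G{C\nu}\right\rfloor,\qquad R=\left\lfloor\kappa\min\{1,L\Delta/G^2\}\right\rfloor.$$
For small $c$, we have $R\ge R_0$ and $N\ge R_0^3$. If $\kappa^2R>N$, decrease $R$ in unit steps toward $R_0$, and then $\kappa$, stopping as soon as $\kappa^2R\le N$. In all cases,
$$n\le N,\qquad n=\Omega\big(\min\{G\min\{L\Delta,G^2\}/\varepsilon^3,\ N\}\big).\tag{1}$$

The loss $f(\theta;X)=\nu\ell f_0(\theta/\ell;X)$ is $G$-Lipschitz and $L$-smooth. Give every client $g=\lfloor N/n\rfloor$ copies of each record. Fill its remaining positions with a dummy record of zero loss. Then
$$F(\theta)=\frac{gn}N\,\nu\ell F_0(\theta/\ell),\qquad\frac12\le\frac{gn}N\le1.$$
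On $\mathcal E$, the initial gap is at most $\nu\ell CR\le\Delta$. The clients are identical and the loss is $G$-Lipschitz, so Assumptions 1–3 hold.

**Tracing the output.** Fix records in $\mathcal E$. Accuracy and Markov's inequality give $\|\nabla F_0(\hat\theta/\ell)\|\le\delta/3$ with probability at least $3/4$. Draw a node $h$ with probability $a_h(\hat\theta/\ell)^2$, assigning any leftover mass to the root. By Claims 1, 2 and 4,
$$\mathbb P(h\text{ is revealing})\ge0.99\cdot\tfrac34\cdot\tfrac12-\tfrac4\kappa\ge\tfrac13.$$
Define $\pi_i(\theta)=\sum_{h\text{ implicating }i}a_h(\theta/\ell)^2$. Some $i$ therefore satisfies $\mathbb E\pi_i(\hat\theta)\ge10^{-5}/3$.

Let $\hat\theta^{-i}$ be the learner's output with all copies of $X_i$ removed. Claim 2 gives $\mathbb E\pi_i(\hat\theta^{-i})\le1/\kappa$. On the other hand, for every realization of $s$ and $\xi$,
$$|\pi_i(\theta)-\pi_i(\theta')|\le4\min\{1,\|\theta-\theta'\|/\ell\}.$$
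The two datasets differ by $gM\le MN/n$ deletions. Stability in $\operatorname{dist}_\ell$ and the triangle inequality give
$$\frac{10^{-5}}3-\frac1\kappa\le\frac{4\rho_SMN}n.$$
Together with (1), this proves the first assertion, for both notions of stability.

**The other cases.** If $\zeta\ge G$, repeat the argument with $MN$ in place of $N$ in (1). Use $\lfloor MN/n\rfloor$ copies of each record in total, distributed cyclically among the clients. Assumptions 2 and 3 follow from the Lipschitz bound. Removing one record takes at most $MN/n$ deletions, with at most $\lceil N/n\rceil\le N/2$ at any client.

For (b), replace $G$ by $\zeta$ and $N$ by $M$ in the scaling. Assign each record to $\lfloor M/n\rfloor$ clients, each holding $N$ copies of it. The remaining clients hold dummy records. Local variances vanish, and Assumption 3 follows from the Lipschitz bound. Removing one record takes at most $M/n$ client deletions, so the same comparison gives $\rho_C=\Omega(n/M)$. ∎

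### C.2 Proof of Claim 1

Fix $\sigma$ and condition on $s$. By Hoeffding's lemma, $e=\langle\sigma,\xi_{i,q}-s_q\rangle_D$ is sub-Gaussian with variance proxy $\kappa^2/D$. Hence $\mathbb E\exp(De^2/(4\kappa^2))\le\sqrt2$. For a fixed node, independence gives
$$\mathbb P\Big(\sum_{i,r}e_{i,r}^2>16\kappa^2R\Big)\le2^{nR/2}e^{-4DR}.$$
Since $n\le D$, the union bound over nodes is at most $e^{-2DR}$. The same calculation for one slot, with a union bound over $\sigma$, shows that the third condition for goodness fails with probability at most $e^{-2D}$.

Now fix an internal node $h$, and condition on the variables at the slots of its proper ancestors. This fixes all $A_i(h)$, and the slots of $h$ remain independent.

The Beta moments give $\mathbb Es_{q,j}^2=1$ and $\mathbb Es_{q,j}^4\le3$. By Hölder's inequality, $3^{-1/2}\le\mathbb E|s_{q,j}|\le1$. Moreover,
$$\operatorname{Var}|s_q|_1\le1/D,\qquad\mathbb E|\bar v_q-\bar A(h)s_q|_2^2\le\kappa^2/n=1/R.$$
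For large $R_0$, each slot is therefore good with probability at least $0.995$.

Also, $|\bar v_q|_2^2$ lies in $[0,\kappa^2]$ and has mean at most $2$. By Hoeffding's inequality, the two assertions at $h$ fail with probability $\exp(-\Omega(I/\kappa^4))$. Since $I/\kappa^4\ge\kappa^5DR$, a union bound finishes the proof. ∎

### C.3 Proof of Claim 2

Given $s$, a node generated without $X_i$ is independent of $\xi_i$. Along its stack, the $e_{i,r}$ are independent and centered, with variances at most $\kappa^2/D$. Kolmogorov's maximal inequality bounds the probability of implicating $i$ by $n^2R\kappa^2/D\le1/\kappa$.

For the second assertion, let $n_q$ count the active records at the node of slot $q$. Activity there is determined by recorded values at smaller depths. The likelihood of all the records thus factors over $(q,j)$. By Beta conjugacy, the $s_{q,j}$ are independent given the records, with
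$$\mathbb E[s_q\mid X_1,\dots,X_n]=\frac{\sum_iv_{i,q}}{n_q+\kappa^2-1}.$$
Conditioning also on the generated node $h$ does not change this posterior. Along its stack, put
$$\Xi_r=\sum_{j\le r}\Big\langle\sigma_j,\ \sum_iv_{i,q_j}-(n_{q_j}+\kappa^2-1)s_{q_j}\Big\rangle_D.$$
The summands are conditionally independent and centered. Their total variance is at most $R(n+\kappa^2)^2\kappa^2/D\le4/\kappa$. Hence $\max_r|\Xi_r|\le1$ except with probability $4/\kappa$.

Suppose this bound and $\mathcal E$ hold, and that $h$ is deep but not revealing. Choose $r\ge R/6$ with $\bar A(h_r)\ge0.99$. Some record active at $h_r$ is not implicated, so $|Y_*(h_j)|\le4$ for all $j\le r$. In particular,
$$\sum_{j\le r}\langle\sigma_j,s_{q_j}\rangle_D\ge r/4-4\ge R/25.$$
Let $T_i=\sum_{j\le r}A_i(h_{j-1})e_{i,j}$. Expanding $\Xi_r$ gives
$$\sum_iT_i=\Xi_r+(\kappa^2-1)\sum_{j\le r}\langle\sigma_j,s_{q_j}\rangle_D\ge n/30+1.$$

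Let $j_i$ be the last $j\le r$ with $A_i(h_{j-1})=1$. Then $T_i=Y_i(h_{j_i})-Y_*(h_{j_i})$, so the non-implicated records contribute at most $1$ in total. For every record,
$$T_i\le|Y_i(h_{j_i-1})|+|Y_*(h_{j_i-1})|+|e_{i,j_i}|\le8+|e_{i,j_i}|.$$
If $m$ records are implicated, Cauchy–Schwarz and $\mathcal E$ yield $n/30\le8m+4\sqrt{nm}$. This is impossible for $m<10^{-5}n$. ∎

### C.4 Proof of Claim 3

The score assumption gives $R\bar\beta(h)\le R/2+1/8$. Hence some record $i_0$ is neither borderline nor implicated. Every non-implicated record $i$ satisfies $|Y_i(h_r)-Y_{i_0}(h_r)|\le2/n$ for all $r$. Since $i_0$ is not borderline, induction on $r$ shows that all these records have the same activity as $i_0$. Thus each $\bar A(h_r)$ is either at least $0.99$ or at most $0.01$. The first alternative holds on an initial segment $r\le t'$.

**Case 1: $h$ is a leaf.** The score assumption gives
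$$-\tfrac18\le\tfrac12t'-0.49(t-t')-\tfrac14k.$$
Since $t+2k=R$, we obtain $5t'+1\ge R$. Hence $t'\ge R/6$, and $h$ is deep.

**Case 2: $h$ is internal and $\bar A(h)\le0.01$.** The stack is nonempty. Retreating cannot increase any $\beta_i$, so it raises $\bar\varphi$ by at least $0.49-0.25>1/8$.

**Case 3: $h$ is internal and $\bar A(h)\ge0.99$.** All non-implicated records are active, and $|Y_*(h)|\le3.01+1/n$. For good $q$ and accurate $\sigma$,
$$\bar A(h)\langle\sigma,s_q\rangle_D\ge\bar A(h)|s_q|_1-0.03.$$
Therefore $1/2\le\langle\sigma,s_q\rangle_D\le1.01$. Choose $\alpha=1/4$ if $Y_*(h)\le0$, and $\alpha=2$ otherwise. For every $\tau$, the resulting child $h'$ satisfies $|Y_*(h')|\le2.76+1/n$.

By goodness, at most $400\kappa^2$ records have $|\langle\sigma,\xi_{i,q}-s_q\rangle_D|>0.2$. Every other record not implicated by $h$ has $|Y_i(h')|\le2.96+2/n\le3$, and remains active. Thus $\bar A(h')\ge0.99-400/R\ge0.98$.

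The thresholds are more than $4/n$ apart, so each record becomes newly borderline for at most one $\tau$. For at least half of the thresholds, $\bar\beta$ therefore increases by at most $2/W$. For these thresholds, $\bar\varphi$ increases by at least $0.48-2R/W=0.28$. ∎

### C.5 Proof of Claim 4

Fix the absolute constants
$$C_1=10^{12},\qquad C_2=10^{18},\qquad C_3=2(2C_1+3+4C_2),\qquad\Lambda=8(50+2C_3).$$
Write $\mathbb B(\Omega)=\{z\in\mathbb R^\Omega:z\ge0,\ \|z\|\le1\}$, and let $\circ$ denote the coordinatewise product.

A point $p$ of a convex set is *$\eta$-critical* for a function $\Psi$ if $\nabla\Psi(p)$ is within distance $\eta$ of the normal cone at $p$. Equivalently, $\langle\nabla\Psi(p),p'-p\rangle\le\eta\|p'-p\|$ for every feasible $p'$.

**Step 1: a block that produces sign vectors.** Consider the dyadic intervals $B\subseteq[D]$. For an interval at depth $j\in\{0,\dots,J\}$, put
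$$w_B=2^{-j},\qquad r_B=(j+1)^{-4},\qquad\lambda_B=C_1(j+1)^2.$$
Let $\mathcal C$ be the convex set of vectors
$$u=\Big(x/\sqrt D,\ \big(r_B\sqrt{w_B}\,z_B\big)_B\Big),\qquad x\in[-1,1]^D,\quad z_B\in\mathbb B(\{\pm1\}^B).$$
Every $u\in\mathcal C$ has $\|u\|^2\le3$.

Let $c_B(\sigma)=\langle\sigma,x_B\rangle/|B|$, and let $\mathbf 1_B$ be the constant positive unit vector indexed by $\{\pm1\}^B$. If $B0$ and $B1$ are the halves of $B$, then $z_{B0}\otimes z_{B1}$ has the same index set. For singleton $B$, take this product to be zero. Define
$$U(u)=\sum_Br_Bw_B\Big[\frac{\lambda_B}2\sum_\sigma\big(1+c_B(\sigma)\big)z_B(\sigma)^2+\langle z_B,\ \mathbf 1_B+z_{B0}\otimes z_{B1}\rangle\Big].$$
On $\mathcal C$, we have $0\le U\le2C_1+3$.

Each bracket has Hessian norm $O(\lambda_B)$ in the variables $(x_B/\sqrt{|B|},z_B,z_{B0},z_{B1})$. Changing to the coordinates $u$ and summing gives
$$\|\nabla^2U\|=O\Big(\sum_jC_1(j+1)^{-2}+\max_B\lambda_B/r_B\Big)=O((J+1)^6)=O(\kappa).$$
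Since $\|\nabla U(0)\|=\sqrt{J+1}$, we also have $\|\nabla U\|=O(\kappa)$ on $\mathcal C$.

**Step 2: the loss.** Let $\mathcal P$ be the set of points
$$p=\Big(a,\ \big(a_hu_q/\sqrt I\big)_{q=(h,o)}\Big),\qquad a\in\mathbb B(\mathcal T),\quad u_q\in\mathcal C.$$
We take $u_q=0$ when $a_h=0$. The set $\mathcal P$ is compact and convex, has nonempty interior, and lies in the ball of radius $2$. Write $x_q$ and $z_q$ for the variables $x$ and $z_{[D]}$ of $u_q$.

For fixed $(u_q)$, define a nonnegative matrix $S$ by $(Sa)_\varnothing=0$ and
$$(Sa)_{(q,\sigma,\alpha,\tau)}=\frac{a_hz_q(\sigma)}{\sqrt{IW}},\qquad(Sa)_{\text{retreat child of }h}=a_h.$$
Then $\|S\|\le\sqrt3$. Put
$$Q(p)=a_\varnothing+\langle a,Sa\rangle+\sum_q\frac{a_h^2}IU(u_q).$$
This function does not depend on the records, and $0\le Q\le O(1)$.

Its second term is a quadratic form in $p$ of norm $O(1)$. The Hessian of $(b,y)\mapsto b^2U(y/b)$, at $u=y/b$, has blocks
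$$\nabla^2U,\qquad\nabla U-\nabla^2U\,u,\qquad2U-2\langle\nabla U,u\rangle+\langle u,\nabla^2U\,u\rangle.$$
Each has norm $O(\kappa)$. Apply this with $b=a_h/\sqrt I$ and sum over slots. It follows that $\nabla Q$ is $O(\kappa)$-Lipschitz in the interior of $\mathcal P$, and extends with the same property to $\mathcal P$.

For $\theta$ in the ambient space, let $\theta_h$ be its node coordinates and $\theta_q^x$ the first $D$ coordinates of block $q$. Define a symmetric matrix $H_i$, depending only on $X_i$, by
$$\frac12\theta^\top H_i\theta=\frac\Lambda2\sum_h\varphi_i(h)\theta_h^2+\frac{C_2}{\sqrt{ID}}\sum_{q=(h,o)}\theta_h\langle\theta_q^x,v_{i,q}\rangle.$$
We have $\|H_i\|\le3\Lambda R+C_2\kappa$. Choose $K=\Theta(\kappa)$ at least twice this bound and twice the Lipschitz constant of $\nabla Q$.

Consider the Moreau envelope
$$E(\theta)=\min_{p\in\mathcal P}\Big\{\frac K2\|\theta-p\|^2-Q(p)\Big\}.$$
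The objective is $K/2$-strongly convex in $p$. Its minimizer $p(\theta)$ is therefore unique and $2$-Lipschitz, and $\nabla E(\theta)=K(\theta-p(\theta))$. Let $a(\theta)$ be the node part of $p(\theta)$.

The function $\tilde f_i=E-\frac12\theta^\top H_i\theta$ is $4K$-smooth and at most $\frac34K\|\theta\|^2$. For $\|\theta\|\ge5$, its radial derivative is at least $K(\|\theta\|/2-2)\ge K/2$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,5]$ and $1$ on $[6,\infty)$. Set
$$f_0(\theta;X_i)=\big(1-\chi(\|\theta\|)\big)\tilde f_i(\theta)+6K\chi(\|\theta\|)\|\theta\|.$$
This loss is $O(\kappa)$-Lipschitz and $O(\kappa)$-smooth. Since $\tilde f_i\le6K\|\theta\|$ on the transition region, its radial derivative is still at least $K/2$ whenever $\|\theta\|\ge5$.

From now on, assume $\mathcal E$. Write $\bar H=H_{\rm d}+H_{\rm o}$ for its diagonal and off-diagonal parts. Then $0\preceq H_{\rm d}\preceq3\Lambda R\,\mathrm{Id}$ and $\|H_{\rm o}\|\le2C_2$. Since
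$$\tfrac12\theta^\top\bar H\theta\le4\|\bar H\|+\tfrac K2\|\theta-p(\theta)\|^2,$$
we have $\inf F_0\ge-\max Q-4\|\bar H\|=-O(R)$. Also $F_0(0)\le0$. This proves the gap bound.

**Step 3: passing to a constrained critical point.** Suppose $e=\nabla F_0(\theta)$ has norm at most $\delta/3$. Then $\|\theta\|<5$, and $p=p(\theta)$ satisfies $K(\theta-p)=\bar H\theta+e$.

Let $\Gamma=(\mathrm{Id}-H_{\rm d}/K)^{-1}$. Its entries $\gamma_h$ on node coordinates lie in $[1,2]$, and its other diagonal entries equal $1$. Rearranging gives $\theta=\Gamma p+\Gamma(H_{\rm o}\theta+e)/K$. Substituting this identity into itself gives
$$K(\theta-p)=(H_{\rm d}\Gamma+\Gamma H_{\rm o}\Gamma)p+\Gamma e+\Gamma H_{\rm o}\Gamma(H_{\rm o}\theta+e)/K.$$
For large $R_0$, the last two terms have total norm at most $2\delta/3+8C_2(10C_2+1)/K\le\delta$.

By optimality of $p$, the vector $\nabla Q(p)+K(\theta-p)$ lies in the normal cone of $\mathcal P$. Thus $p$ is $\delta$-critical for
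$$\Psi(p)=a_\varnothing+\langle a,Sa\rangle+\frac12\sum_h\psi(h)a_h^2+\sum_q\frac{a_h^2}I\Big(U(u_q)+C_2\gamma_h\langle x_q,\bar v_q\rangle_D\Big),\tag{2}$$
where $\psi=\Lambda\bar\varphi/(1-\Lambda\bar\varphi/K)$. As a function of $\bar\varphi$, the quantity $\psi$ has derivative at least $\Lambda$.

**Step 4: locating the mass of $a$.** We use the following fact.

**Claim 5.** Let $z\in\mathbb B(\Omega)$, $\phi\in\mathbb R^\Omega$ and $b\ge0$. Suppose $\phi\circ z+b$ is within distance $\eta$ of the normal cone at $z$. Then there is $\mu\ge0$, equal to zero unless $\|z\|=1$, such that
$$\sum_{\omega:\,\phi(\omega)\ge\mu}b_\omega^2\le\eta^2,\qquad\sum_\omega z_\omega^2(\phi(\omega)-\mu)^2\le(\|b\|+\eta)^2.$$

Hold all $u_q$ fixed. The map $a\mapsto p$ is linear with norm at most $2$, so $a$ is $2\delta$-critical for (2) on $\mathbb B(\mathcal T)$. The gradient is $\tilde\psi\circ a+b$, where
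$$|\tilde\psi(h)-\psi(h)|\le C_3,\qquad b=\mathbf e_\varnothing+Sa+S^\top a\ge0,\qquad\|b\|\le1+2\sqrt3.$$
Here $\mathbf e_\varnothing$ is the root's coordinate vector. Apply Claim 5. Since $b_\varnothing\ge1$, we have $\mu>\tilde\psi(\varnothing)\ge0$, and hence $\|a\|=1$.

Draw $h$ with probability $a_h^2$. Call $h$ *central* if $|\tilde\psi(h)-\mu|\le50$. By Claim 5 and Markov's inequality, $h$ is central with probability at least $0.99$. Since $\Lambda/8=50+2C_3$, every central node satisfies $\bar\varphi(h)\ge\bar\varphi(\varnothing)-1/8$. For the same reason, each of its improving children has $\tilde\psi\ge\mu$. Therefore
$$\sum_{h'\text{ improving child of a central node}}(Sa)_{h'}^2\le4\delta^2.\tag{3}$$

If $h$ is internal, draw one of its slots $q$ uniformly. Then draw $\sigma$ with probability $z_q(\sigma)^2$ if $\|z_q\|=1$, and use a fixed $\sigma$ otherwise.

**Claim 6.** The probability that $h$ is internal and either $\|z_q\|<1$ or $\sigma$ is inaccurate for $q$ is at most $\delta^2+0.01$.

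Let $\mathcal G$ be the event that $h$ is central, internal and not revealing, that $q$ is good, that $\|z_q\|=1$, and that $\sigma$ is accurate. By Claim 3 and the definition of $S$, the left side of (3) is at least $\mathbb P(\mathcal G)/2$. Using $\mathcal E$ and Claim 6,
$$\mathbb P(h\text{ is central, internal and not revealing})\le9\delta^2+0.02.$$
By Claim 3, every central leaf that is not revealing is deep. Thus $h$ is revealing or deep with probability at least $0.97-9\delta^2>1/2$. ∎

### C.6 Proof of Claim 5

The normal cone consists of the vectors $\mu z-y$ with $\mu\ge0$, $\mu(1-\|z\|)=0$, $y\ge0$ and $y\circ z=0$. Hence
$$(\phi-\mu)\circ z+b+y=e,\qquad\|e\|\le\eta.$$
Where $\phi\ge\mu$, we have $0\le b\le e$, which gives the first bound. On the support of $z$, we have $(\phi-\mu)\circ z=e-b$, which gives the second. ∎

### C.7 Proof of Claim 6

All expectations refer to the draw of $(h,q,\sigma)$. Quantities indexed by $q$ are taken to be zero when $h$ is a leaf.

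Hold $a$ fixed in (2). For $a_h>0$, the terms involving $u_q$ equal $a_h^2/I$ times
$$U(u_q)+C_2\gamma_h\langle x_q,\bar v_q\rangle_D+\langle y_q,z_q\rangle,\qquad y_q(\sigma)=\frac{\sqrt I}{a_h\sqrt W}\sum_{\alpha,\tau}a_{(q,\sigma,\alpha,\tau)}\ge0.$$
Let $\eta_q$ be the distance from the gradient of this function to the normal cone of $\mathcal C$ at $u_q$. The constraints on different slots are independent, so $\delta$-criticality gives the first bound below. Cauchy–Schwarz gives the second, and $\mathcal E$ gives the third:
$$\mathbb E\eta_q^2\le\delta^2,\qquad\mathbb E\|y_q\|^2\le2,\qquad\mathbb E|\bar v_q|_2^2\le4.\tag{4}$$

Fix $q$ and drop its subscript. Let $\omega=\operatorname{sign}(\bar v)$, with ties broken arbitrarily.

**The variable $x$.** For every coordinate $j$,
$$D\,|\partial U/\partial x_j|\le\sum_{B\ni j}r_B\lambda_B/2\le C_1.$$
Test criticality by replacing $x$ with $\omega$, which moves $u$ by at most $2$. Since $\gamma_h\ge1$,
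$$\langle\bar v,\omega-x\rangle_D\le2(C_1+\eta)/C_2.\tag{5}$$

**The variables $z_B$.** The gradient in the block $r_B\sqrt{w_B}z_B$ equals $\sqrt{w_B}(\phi_B\circ z_B+b_B)$, where
$$\phi_B=\lambda_B(1+c_B)\ge0,\qquad b_B=\mathbf 1_B+z_{B0}\otimes z_{B1}+b_B'.$$
At the root interval, $b_B'=y$. Otherwise $b_B'$ is the contraction of the parent's vector with the sibling's vector, multiplied by $2r_{\rm parent}/r_B\le32$. Thus $b_B'\ge0$ in all cases. We have $\|b_B\|\le34$ away from the root, and $\|b_{[D]}\|\le2+\|y\|$.

Let $\eta_B$ be the distance from $\phi_B\circ z_B+b_B$ to the normal cone at $z_B$. Since $\mathcal C$ is a product, $\sum_Bw_B\eta_B^2\le\eta^2$.

Apply Claim 5 to each $B$, obtaining $\mu_B$. Suppose $\eta_B<1$. Since $\phi_B\ge0$ and $\|b_B\|\ge1$, we must have $\mu_B>0$, so $\|z_B\|=1$. In particular, $\mathbb P(\|z_q\|<1)\le\delta^2$ by (4).

Put $m_B=\sum_\sigma z_B(\sigma)^2c_B(\sigma)\in[-1,1]$. When $\eta_B<1$, the second bound of Claim 5 gives $\mu_B\le\lambda_B(1+m_B)+\|b_B\|+1$. The first bound then gives
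$$\sum_{\sigma:\ c_B(\sigma)\ge m_B+(\|b_B\|+1)/\lambda_B}b_B(\sigma)^2\le\eta_B^2.\tag{6}$$

For a non-singleton $B$, this implies
$$\frac{m_{B0}+m_{B1}}2-m_B\le\frac{\|b_B\|+1}{\lambda_B}+2(\eta_B^2+\eta_{B0}^2+\eta_{B1}^2).\tag{7}$$
Indeed, (7) is immediate if one of the three errors is at least $1$. Otherwise $(z_{B0}\otimes z_{B1})^2$ is a probability distribution dominated by $b_B^2$. Under it, $c_B$ has mean $(m_{B0}+m_{B1})/2$, and (6) applies.

For $B=\{j\}$, both entries of $b_B^2$ are at least $1/2$. Using (6) when $\eta_B^2<1/2$, and the trivial bound $2$ otherwise, we get
$$|x_j|-m_B\le\frac{\|b_B\|+1}{\lambda_B}+4\eta_B^2.\tag{8}$$

Multiply (7) and (8) by $w_B$ and sum. The left sides telescope to $|x|_1-m_{[D]}$. Hence
$$\mathbb E_\sigma\big[|x|_1-\langle\sigma,x\rangle_D\big]\le\frac{70+\|y\|}{C_1}+8\eta^2.\tag{9}$$
This also holds when $\|z_{[D]}\|<1$, since then $\eta\ge1$.

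**Combining the estimates.** If $\omega_jx_j<1/2$, then $|\bar v_j|\le2\bar v_j(\omega_j-x_j)$. If $\omega_jx_j\ge1/2$ and $\sigma_j\ne\omega_j$, then $|x_j|-\sigma_jx_j\ge1$. Splitting the coordinates in this way and applying Cauchy–Schwarz gives
$$|\bar v|_1-\langle\sigma,\bar v\rangle_D\le4\langle\bar v,\omega-x\rangle_D+2|\bar v|_2\sqrt{|x|_1-\langle\sigma,x\rangle_D}.$$
By (4), (5) and (9), the expectation of the nonnegative left side is at most
$$\frac{8(C_1+\delta)}{C_2}+4\sqrt{\frac{72}{C_1}+8\delta^2}<10^{-4}.$$
Markov's inequality shows that $\sigma$ is inaccurate with probability at most $0.01$. ∎
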